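\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\title{Tight Bounds on the $\mathcal{H}_{\infty}$ Degradation Caused by Cycle-Free Edges in Directed Trees and Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the $\mathcal{H}_{\infty}$ norm of first-order consensus dynamics, with one leader and unit edge weights, can grow when edges are added without creating a directed cycle. Pirani, Sandberg and Johansson proved that certain such edges improve a directed tree, and found others that raise its norm by a few percent. For directed trees with $N$ followers and at most $k$ added edges, we determine the largest factor of increase up to absolute constants, for every $k$. It is $(\sqrt{\pi/8}+o(1))N^{1/4}$ for one edge, has four regimes as $k$ grows, and saturates at order $N/\log\log N$. We also show that an acyclic network whose followers are within $h$ hops of the leader has norm at most $(2N)^{1-2^{-h}}$, and that this exponent is optimal for each fixed $h$. Finally, for look-ahead platoons in which only the first follower hears the leader, we show that the worst factor caused by at most $k$ further look-ahead links has order $\min\{k^{1/2}N^{1/4},N^{1/2}\}$.
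\end{abstract}

\section{Introduction}\label{sec:intro}

The $\mathcal{H}_{\infty}$ norm measures the largest gain from the disturbances acting on a linear system to its output. In a network of agents that follow a leader, this gain is determined by the communication graph, and it has been related to degrees, cuts and distances in that graph \cite{PSFS,PSJ}. Links are added during the life of a network, so it matters whether a good design remains good when this happens.

In an undirected network a new edge adds a positive semidefinite matrix to the grounded Laplacian, and the norm cannot grow. The question there is how much one can gain from a given number of edges \cite{SM}. For directed acyclic networks, the effect of new edges on the convergence rate is studied in \cite{ZCM}. As long as no cycle is created, the eigenvalues of the grounded Laplacian are the in-degrees, so this rate cannot get worse. For discrete-time positive networks, the $\mathcal{H}_{\infty}$ norm of the change caused by one edge is computed exactly in \cite{LA}, in terms of the transfer functions of the given network.

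The closest work to ours is that of Pirani, Sandberg and Johansson \cite{PSJ}. They prove that the norm of a directed tree does not grow under cycle-free additions which lie along a path from the leader and do not interfere with each other \cite[Theorem 12]{PSJ}. They also give two numerical examples outside these hypotheses. An edge between two branches of a tree raises the norm from $2.40$ to $2.56$, and an interfering edge on a path raises it from $2.65$ to $2.66$ \cite[Figs.~5(c) and 6(b)]{PSJ}. These increases are small, and one may hope that the theorem extends to all cycle-free additions at the price of a modest factor. We show that it does not, and we find the order of the factor that is needed. We are not aware of an earlier worst-case analysis of this factor. For one leader, $N\geq4$ followers and unit weights, our contributions are the following.
\begin{enumerate}
\item We determine, up to absolute constants, the largest factor by which at most $k$ cycle-free edges can multiply the norm of a directed tree (Theorem \ref{thm:main}):
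\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
number of added edges & order of the worst factor\\
\hline
$1\le k\le N/\log^4N$ & $k^{3/4}N^{1/4}$\\
$N/\log^4N\le k\le N$ & $\sqrt{kN}/\log N$\\
$N\le k\le N^{1+1/\log\log N}$ & $N\log(2+k/N)/\log N$\\
$k\ge N^{1+1/\log\log N}$ & $N/\log\log N$\\
\hline
\end{tabular}
\end{center}
Here the leader may have any number of children. For $k=1$ we also find the asymptotic constant (Proposition \ref{prop:one}).

\item We prove that an acyclic network whose followers are within $h$ hops of the leader has norm at most $(2N)^{1-2^{-h}}$ (Theorem \ref{thm:depth}). For each fixed $h$, this order is reached by adding edges to a tree whose own norm does not depend on $N$ (Theorem \ref{thm:depthtight}).

\item When only one follower hears the leader, we show that the worst factor has order $\min\{k^{1/2}N^{1/4},N^{1/2}\}$, both for trees and for look-ahead vehicle platoons (Theorem \ref{thm:platoon}).
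\end{enumerate}

Sections \ref{sec:not} and \ref{sec:problem} fix the notation and the problem. Section \ref{sec:upper} contains the upper bounds and Section \ref{sec:lower} the networks that attain them. Section \ref{sec:platoon} treats platoons, and Section \ref{sec:summary} summarizes the results.

\section{Notations and Definitions}\label{sec:not}

A \emph{network} $\cG$ is a simple unweighted directed graph with one leader, of in-degree zero, and $N$ followers, each of which can be reached from the leader. If there is an edge from $j$ to $i$, we say that $i$ \emph{listens to} $j$. The set of nodes to which $i$ listens is $\aleph_i$, and $\Delta_i=|\aleph_i|$. The grounded Laplacian is the $N\times N$ matrix $\Lg=D-A$, indexed by the followers, where $D$ is diagonal with entries $\Delta_i$, and $A_{ij}$ is $1$ if $j\in\aleph_i$ and $0$ otherwise.

A \emph{directed tree} is a network in which each follower listens to exactly one node, its \emph{parent}. For followers $i,j$ of a tree we write $j\preceq i$, and call $i$ a \emph{descendant} of $j$, if $j$ lies on the path from the leader to $i$. This includes $j=i$. The number of descendants of $j$ is $n_j$. The \emph{depth} of a follower is its distance from the leader, and the depth of the tree is the largest such distance.

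We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\e_i$ for the $i$-th unit vector, and $\one$ for the all-ones vector. Inequalities between vectors or matrices are entrywise. Logarithms are to base $2$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Problem Statement}\label{sec:problem}

The leader keeps a constant state, and each follower $i$ obeys
\[
\dot\psi_i(t)=\sum_{j\in\aleph_i}\bigl(\psi_j(t)-\psi_i(t)\bigr)+w_i(t),
\]
where $w_i$ is a disturbance. If states are measured relative to the leader, this reads
\begin{equation}\label{eq:dyn}
\dot{\boldsymbol\psi}(t)=-\Lg\boldsymbol\psi(t)+\boldsymbol w(t).
\end{equation}
The system is stable and positive, and the $\mathcal{H}_{\infty}$ norm of such a system is the spectral norm of its static gain \cite{Rantzer}. Hence, as in \cite{PSJ}, the norm from $\boldsymbol w$ to $\boldsymbol\psi$ is
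\[
\gamma(\cG)=\|M\|,\qquad M=\Lg^{-1}.
\]

\begin{definition}[Extensions and amplification]
An \emph{extension} of an acyclic network $\cG$ is an acyclic network $\cG^+$ with the same nodes and leader that contains all edges of $\cG$. We write $\gamma=\gamma(\cG)$ and $\gamma^+=\gamma(\cG^+)$, and $M$ and $M^+$ for the two inverses. The \emph{amplification} $\cA(N,k)$ is the maximum of $\gamma^+/\gamma$ over all directed trees with $N$ followers and all their extensions with at most $k$ added edges.
\end{definition}

Our main goal is to determine $\cA(N,k)$. We use the standard description of $M$ by an absorbing Markov chain \cite{KS}. The \emph{walk} from a follower $s$ moves from its current node $i$ to a uniformly chosen node of $\aleph_i$, and stops at the leader. Thus it runs against the direction of the edges. In an acyclic network it visits no node twice.

\begin{lemma}\label{lem:walk}
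In an acyclic network, let $\nu_{si}$ be the probability that the walk from $s$ visits $i$. Then $M_{si}=\nu_{si}/\Delta_i$. In particular $0\le M_{si}\le 1$, and the squared norm of row $s$ is at most the expected number of followers visited by this walk.
\end{lemma}
\begin{proof}
The matrix $W=D^{-1}A$ is nilpotent, so $M=\sum_{t\ge0}W^tD^{-1}$. The $(s,i)$ entry of $\sum_tW^t$ is the expected number of visits to $i$, which equals $\nu_{si}$.
\end{proof}

In a tree, $M_{si}$ is $1$ if $i\preceq s$ and $0$ otherwise. If every added edge makes a follower listen to one of its ancestors, then Lemma \ref{lem:walk} gives $M^+\le M$ and so $\gamma^+\le\gamma$, whether or not the edges interfere. An increase over the norm of the tree therefore requires edges between different branches.

We also use the Schur test. If $B\ge0$ has column sums $c_j$, then bounding the spectral radius of $BB^T$ by its largest row sum gives
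\begin{equation}\label{eq:schur}
\|B\|^2\le\max_i\sum_jB_{ij}c_j .
\end{equation}
Finally, for the directed path with $h$ followers, $\Lg^T\Lg$ is the grounded Laplacian of the undirected path, whose smallest eigenvalue is $4\sin^2\frac{\pi}{4h+2}$. The norm of the directed path is therefore
\[
\gamma_h=\frac{1}{2\sin\frac{\pi}{4h+2}},\qquad\text{and}\qquad \frac{2h}{\pi}\le\gamma_h\le h .
\]

\begin{lemma}\label{lem:tree}
A directed tree of depth $h$ and norm $\gamma$ satisfies
\[
\gamma\ge\gamma_h\ge\frac{2h}{\pi},\qquad h\le\max_jn_j\le\gamma^2\le\max_i\sum_{j\preceq i}n_j .
\]
\end{lemma}
\begin{proof}
The matrix of the path with $h$ followers is a submatrix of $M$, and the follower of depth $1$ on that path has at least $h$ descendants. Column $j$ of $M$ has sum $n_j$ and squared norm $n_j$. The last inequality is \eqref{eq:schur}.
\end{proof}

\section{Bounds on the System $\mathcal{H}_{\infty}$ Norm after Adding Edges}\label{sec:upper}

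\subsection{A Bound in Terms of Distances}

A walk can avoid a nearby leader only at nodes of large in-degree. In an acyclic network such nodes make the walk skip many other nodes, to which it cannot return. The next theorem balances these two effects.

\begin{theorem}\label{thm:depth}
If $\cG$ is acyclic and each of its $N$ followers is at distance at most $h$ from the leader, then
\[
\gamma(\cG)\le(2N)^{1-2^{-h}} .
\]
\end{theorem}
\begin{proof}
Fix a follower $s$ and write $y_i=M_{si}$ and $\nu_i=\nu_{si}=\Delta_iy_i$. Number the nodes $0,\dots,N$ so that each node listens only to nodes with smaller numbers. The members of $\aleph_i$ have distinct numbers, so a step from $i$ lowers the number by at least $(\Delta_i+1)/2$ on average. The total decrease along the walk is at most $N$. Hence
\begin{equation}\label{eq:budget}
\sum_i\Delta_i^2y_i=\sum_i\Delta_i\nu_i\le2N .
\end{equation}

Let $V_j$ be the set of nodes at distance $j$ from the leader, and let $Y_j=\sum_{i\in V_j}y_i$ for $j\geq1$. For each $i\in V_j$ choose a parent in $\aleph_i\cap V_{j-1}$. The walk steps from $i$ to this parent with probability $y_i$, and it enters each node at most once. It follows that $Y_1\le1$ and, by the Cauchy--Schwarz inequality and \eqref{eq:budget},
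\[
Y_{j+1}\le\sum_{i\in V_j}\nu_i=\sum_{i\in V_j}\Delta_iy_i\le\sqrt{2NY_j}.
\]
By induction, $Y_j\le u_j:=(2N)^{1-2^{1-j}}$.

If $u_h\ge N$, then $\sum_iy_i\le N\le u_h$. Otherwise $(2N)^{2^{1-h}}>2$, so $u_{j+1}/u_j=(2N)^{2^{-j}}>2$ for $j<h$, and $\sum_iy_i\le2u_h$. Since $y_i\le1$, every row of $M$ has squared norm at most $2u_h$. Summing over the rows gives $\|M\|^2\le2Nu_h=(2N)^{2-2^{1-h}}$.
\end{proof}

\subsection{Bounds on the Amplification}

\begin{proposition}\label{prop:upper}
Let $N\ge4$ and $k\geq1$, and put $K=\min\{k,N\}$. Then
\begin{align}
\cA(N,k)^2&\le1+\pi k^{3/2}N^{1/2},\label{eq:U1}\\
\cA(N,k)^2&\le N^{5/4}+112\,NK\,\frac{\log^2(2+k/N)}{\log^2N},\label{eq:U2}\\
\cA(N,k)&\lesssim N/\log\log N.\label{eq:U3}
\end{align}
\end{proposition}
\begin{proof}
Consider a tree of depth $h$ and an extension with at most $k$ added edges. In-degrees and walks refer to the extension, while depths and descendants refer to the tree.

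\emph{Proof of \eqref{eq:U1}.} Row $s$ of $M^+$ equals row $s$ of $M$ unless $s$ is a descendant of a follower that listens to a new node. By Lemma \ref{lem:tree}, at most $\min\{N,k\gamma^2\}\le\gamma\sqrt{kN}$ rows change. The added edges cut any walk into at most $k+1$ paths of the tree, so it visits at most $(k+1)h\le\pi k\gamma$ followers. Applying Lemma \ref{lem:walk} to the changed rows, we obtain $(\gamma^+)^2\le\gamma^2+\gamma\sqrt{kN}\cdot\pi k\gamma$.

\emph{Proof of \eqref{eq:U2}.} We apply the matrix $M$ of the tree to the logarithms of the new in-degrees. Let $x_i=\log\Delta_i$ and
\[
\chi_i=(Mx)_i=\sum_{j\preceq i}\log\Delta_j .
\]
The walk from $s$ visits $i$ and afterwards uses only tree edges with probability $\nu_{si}2^{-\chi_i}$. For different followers $i$ of the same depth these events are disjoint. Thus $\sum_i\nu_{si}2^{-\chi_i}\le h\le\gamma^2$. For any $\theta>0$, at most $\|Mx\|^2/\theta^2$ followers have $\chi_i>\theta$. Treating those followers separately, we get
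\begin{equation}\label{eq:visits}
\sum_i\nu_{si}\le\gamma^22^{\theta}+\gamma^2\|x\|^2/\theta^2 .
\end{equation}

To bound $\|x\|$, put $a_i=\Delta_i-1$ and $\alpha=k/K$. Then $\sum_ia_i\le k$, at most $K$ of the $a_i$ are nonzero, and $1+\alpha\le2+k/N$. We have $1+a_i\le(1+\alpha)(1+a_i/\alpha)$. Also $\log^2(1+z)\le2.1z$ for $z\geq0$, because $\ln(1+z)\le\sqrt z$. Therefore
\[
\|x\|^2\le2K\log^2(1+\alpha)+4.2\sum_i\frac{a_i}{\alpha}\le7K\log^2(2+k/N).
\]
Now take $\theta=\frac14\log N$ in \eqref{eq:visits}, apply Lemma \ref{lem:walk}, and sum over the $N$ rows.

\emph{Proof of \eqref{eq:U3}.} Theorem \ref{thm:depth} and Lemma \ref{lem:tree} give $\gamma^+/\gamma\le(\pi N/h)\,N^{-2^{-h}}$. If $h\ge\frac12\log\log N$, this is at most $2\pi N/\log\log N$. Otherwise $2^{-h}>1/\sqrt{\log N}$, and it is at most $\pi N2^{-\sqrt{\log N}}\lesssim N/\log\log N$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:lower}

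Each example is built in two steps. We first produce one row of $M^+$ with a large norm, and then make half of the followers inherit that row. We begin with the second step.

\begin{lemma}\label{lem:stars}
Let $\cT_0$ be a directed tree with $N-m$ followers, where $m\ge N/2$. Suppose that in some extension of $\cT_0$, row $s$ of the inverse grounded Laplacian has squared norm at least $R$. For each integer $1\le b\le m$ there are a directed tree with $N$ followers and an extension of it, with $b$ more added edges, such that
\[
\gamma\le\max\bigl\{\gamma(\cT_0),\sqrt{N/b+2}\bigr\},\qquad\gamma^+\ge\tfrac12\sqrt{mR}.
\]
If $b=m$, then $\gamma=\gamma(\cT_0)$.
\end{lemma}
\begin{proof}
Divide $m$ new followers into $b$ stars with at most $\lceil m/b\rceil$ nodes each. The center of a star is a child of the leader, and its other nodes, the leaves, are children of the center. The matrix $M$ is block diagonal. By Lemma \ref{lem:tree} the block of a star has squared norm at most $\lceil m/b\rceil+1$, and it has norm $1$ if the star is a single node.

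In the extension, let each center also listen to $s$. This creates no cycle. If $y^T$ is the given row, then the submatrix of $M^+$ with the new rows and the old columns is $\frac12\one y^T$.
\end{proof}

\subsection{A Single Edge}

\begin{proposition}\label{prop:one}
We have $\cA(N,1)\le1+\sqrt{\pi/8}\,N^{1/4}$, and $\cA(N,1)/N^{1/4}\to\sqrt{\pi/8}$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Suppose that the added edge makes $i$ listen to $j$. If $j$ is the leader, then $M^+\le M$. Otherwise we use a rank-one estimate, as in \cite{PSJ,LA}. Only walks from descendants of $i$ can use the new edge. They do so with probability $\frac12$ and then follow the tree from $j$. Hence $M^+\le M+\frac12M\e_i\e_j^TM$, and $\gamma^+\le\gamma+\frac12\sqrt{n_ih}$ for a tree of depth $h$. Lemma \ref{lem:tree} gives $n_i\le\min\{N,\gamma^2\}\le\gamma\sqrt N$ and $h\le\pi\gamma/2$, which proves the upper bound.

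For the lower bound, let $\cT_0$ be a path with $h=\lfloor\pi\sqrt N/2\rfloor$ followers, let $s$ be its deepest node, and apply Lemma \ref{lem:stars} with $R=h$ and $b=1$. Then $\gamma\le(1+o(1))\sqrt N$ and $\gamma^+\ge\frac12\sqrt{(N-h)h}=(\sqrt{\pi/8}+o(1))N^{3/4}$.
\end{proof}

\begin{example}
Attach to the leader a path with $157$ followers and a star with $9843$ followers. The norm is $\gamma_{157}<100.3$. If the center of the star also listens to the far end of the path, the norm exceeds $621$.
\end{example}

\subsection{Sparse Extensions}

With more edges, we want the walk to traverse many long paths one after another. The difficulty is that tree edges cannot be removed, so every transfer between paths loses some probability to the leader. Making each transfer reliable on its own would cost a logarithmic number of edges per path. Instead we arrange the transfers dyadically, so that most failures skip only a few paths.

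A \emph{chain} is a sequence of followers in which the parent of each node is the next one. A chain \emph{leads to} the parent of its last node, and it leads to another chain if that parent is the first node of the other chain.

\begin{lemma}\label{lem:dyadic}
Let $p\ge0$ and $\ell\ge p+2$ be integers, and let $P=2^p$. There is a directed tree with at most $6P\ell$ followers and $\gamma^2\le13\ell^2$ that has an extension in which a row of $M^+$ has squared norm at least $P\ell/4$. The number of added edges is at most $4P+2P(p+2)^2/\ell$, and it is zero if $P=1$.
\end{lemma}
\begin{proof}
\emph{The tree.} Let $2^t$ be the largest power of two not exceeding $\min\{P,\ell/(p+2)\}$. For $0\le i\le t$, cut $\{1,\dots,P\}$ into consecutive intervals of length $2^i$, called \emph{blocks of height $i$}. A block of height $i<t$ is the left or the right half of a block of height $i+1$.

For each $x\in\{1,\dots,P\}$ take a chain of $\ell$ followers, called \emph{tail $x$}, and call its first node its \emph{tip}. For each block of height $i$ take a chain of $\lambda_i$ followers, called its \emph{stem}, where
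\[
\lambda_i=i+3\quad(i<t),\qquad\lambda_t=p+2 .
\]
Tail $x$ leads to the stem of $\{x\}$. The stem of a block of height $i<t$ leads to the stem of the block of height $i+1$ that contains it. The stems of height $t$ lead to the leader.

Since $\sum_{j\ge0}(j+3)2^{-j}=8$ and $2\le p+2\le\ell$, a stem node of height $i$ has at most $2^i(\ell+8)+p+2\le6\cdot2^i\ell$ descendants. In particular there are at most $6P\ell$ followers. Every $\lambda_i$ is at most $p+2$, so
\begin{equation}\label{eq:stems}
\sum_{i\le t}\lambda_i2^i\le2^{t+1}(p+2)\le2\ell .
\end{equation}
Lemma \ref{lem:tree} now gives $\gamma^2\le\ell^2+12\ell^2$.

\emph{The extension.} Call a block \emph{active} if it is a left half, or if it has height $t$ and does not contain $P$. For each active block $B$, let every node of its stem listen to the tip of tail $\max B+1$. List the followers as follows: for $x=1,\dots,P$, write tail $x$ and then the stems of the blocks that end at $x$, by increasing height. Each follower listens only to later followers or to the leader, so the network is acyclic.

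The left halves use at most $\sum_{i\ge0}(i+3)P/2^{i+1}=4P$ edges. If $2^t=P$, no block of height $t$ is active. Otherwise $2^t>\ell/(2p+4)$, and these blocks use at most $2P(p+2)^2/\ell$ edges. If $P=1$, no block is active.

\emph{The walk.} A walk at the first tip of a block $B$ is certain to reach the first node of the stem of $B$, because the added edges of the proper sub-blocks of $B$ take it only to tails of $B$. If $B$ is active and has height $i$, the walk then moves to the tip of tail $\max B+1$, unless it declines the added edge at all $\lambda_i$ stem nodes. This has probability $2^{-\lambda_i}$.

For any $x$, the set $\{1,\dots,x-1\}$ is a union of consecutive active blocks: fewer than $P$ of height $t$, followed by at most one of each smaller height. Thus the walk from the tip of tail $1$ misses tail $x$ with probability at most
\begin{equation}\label{eq:miss}
P2^{-p-2}+\sum_{i\ge0}2^{-i-3}=\tfrac12 .
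\end{equation}
The $P\ell$ tail nodes have in-degree $1$, so by Lemma \ref{lem:walk} the row of this tip has $P\ell$ entries that are at least $\frac12$.
\end{proof}

\subsection{Dense Extensions}

When more edges are available, short stems with rapidly growing in-degrees suffice. A stem node of large in-degree makes the walk skip far ahead, but it is rarely reached.

\begin{lemma}\label{lem:spider}
Let $P,q,\ell\ge1$ and $r\ge0$ be integers, and let $d_1,\dots,d_r\in\{1,\dots,P\}$. Put
\[
z_i=\prod_{j<i}(1+qd_j),\qquad\mu=\sum_{i=1}^r\frac{d_i}{z_i}+\frac{P}{z_{r+1}} .
\]
The tree formed by $2Pq$ chains of $\ell+r$ followers, all leading to the leader, has an extension with $2P(q-1)+Pq^2\sum_id_i$ added edges in which a row of $M^+$ has squared norm at least $\ell P/(4\mu^2)$.
\end{lemma}
\begin{proof}
In each chain, call the first node the tip, the first $\ell$ nodes the tail, and the last $r$ nodes the stem. Divide the chains into groups $1,\dots,2P$ of size $q$ and mark one chain in each group. Let each unmarked tip listen to the marked tip of its group. For $x\le P$, let the $i$-th stem node of each chain of group $x$ listen to all tips of groups $x+1,\dots,x+d_i$. Listing the chains by group, with the marked chain last in each group, shows that there is no cycle.

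Start the walk at a tip of group $1$, and let $\beta_x$ be the probability that it visits group $x$. When it leaves a group $x\le P$, define its \emph{progress} to be the increase of the group index, or $P$ if it moves to the leader. Given that the walk visits group $x$, it reaches an $i$-th stem node of that group with probability $1/z_i$, and moves from that group to the leader with probability $1/z_{r+1}$. Its expected progress is therefore at most $\mu$. The total progress is always at least $P$, so $\mu\sum_{x\le P}\beta_x\ge P$.

The walk enters each group at a tip, so it traverses the marked tail of group $x$ with probability at least $\beta_x/2$. The nodes of marked tails have in-degree $1$. By Lemma \ref{lem:walk} and the Cauchy--Schwarz inequality, the row has squared norm at least $\frac{\ell}{4}\sum_{x\le P}\beta_x^2\ge\ell P/(4\mu^2)$.
\end{proof}

This construction first shows that the exponent in Theorem \ref{thm:depth} cannot be lowered.

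\begin{theorem}\label{thm:depthtight}
For every $h\ge1$ there is $c_h>0$ such that, for all $N\ge4h$, some directed tree with $N$ followers, depth $h$ and norm exactly $\gamma_h$ has an extension with $\gamma^+\ge c_hN^{1-2^{-h}}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:spider} with
\[
\ell=1,\quad r=h-1,\quad q=\bigl\lfloor(N/(4h))^{2^{1-h}}\bigr\rfloor,\quad d_i=q^{2^{i-1}-1},\quad P=q^{2^{h-1}-1}.
\]
Then $z_i\ge q^{2^{i-1}-1}$ for $i\le h$, so $\mu\le h$. The tree has norm $\gamma_h$ and $2Pqh\le N/2$ followers. Lemma \ref{lem:stars} with $b=m$ keeps the norm and the depth, and gives $(\gamma^+)^2\ge NP/(32h^2)$. Since $q\ge\frac12(N/(4h))^{2^{1-h}}$, the ratio $P/N^{1-2^{1-h}}$ is bounded below by a positive constant depending only on $h$.
\end{proof}

\begin{corollary}\label{cor:stairs}
Fix $g\ge1$, and let $h$ be the largest integer with $\gamma_h\le g$. For $N\ge4h$, the largest norm of an extension of a directed tree with $N$ followers and norm at most $g$ lies between $c_hN^{1-2^{-h}}$ and $(2N)^{1-2^{-h}}$.
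\end{corollary}
\begin{proof}
By Lemma \ref{lem:tree} such a tree has depth at most $h$. Apply Theorems \ref{thm:depth} and \ref{thm:depthtight}.
\end{proof}

Thus a tree of norm $1$ can be driven to order $N^{1/2}$, a tree of norm $\gamma_2\approx1.62$ to order $N^{3/4}$, and a tree of norm $\gamma_3\approx2.25$ to order $N^{7/8}$.

Theorem \ref{thm:depthtight} also limits a second result of \cite{PSJ}. A directed tree has norm at most $\mathcal{C}^{1/2}$, where $\mathcal{C}$ is the sum of the distances from the leader \cite[Corollary 10]{PSJ}. For acyclic networks, Lemma \ref{lem:walk} gives $\gamma(\cG)\le N\le\mathcal{C}$. No bound of order $\mathcal{C}^{a}$ with $a<1$ holds for all of them, since the extensions in Theorem \ref{thm:depthtight} have $\mathcal{C}\le hN$.

\subsection{The Amplification for Every Number of Edges}

\begin{theorem}\label{thm:main}
For all integers $N\ge4$ and $k\ge1$,
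\[
\cA(N,k)\asymp\frac{\sqrt{N\min\{k,N\}}}{\Lambda},\qquad\text{where}\quad
\Lambda=\max\Bigl\{\Bigl(\frac Nk\Bigr)^{1/4},\ \frac{\log N}{\log(2+k/N)},\ \log\log N\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $K=\min\{k,N\}$.

\emph{Upper bound.} If the first term attains $\Lambda$, then $k\le N$ because $\Lambda\geq1$, and \eqref{eq:U1} gives the claim. If the second term does, then $(N/k)^{1/4}\le\Lambda\le\log N$. In this case $NK/\Lambda^2\ge N^2/\log^6N\gtrsim N^{5/4}$, and \eqref{eq:U2} gives the claim. If the third term does, then $k>N$ because $\log N/\log3>\log\log N$, and \eqref{eq:U3} gives the claim.

Since $\cA(N,k)\ge1$ and $\sqrt{NK}/\Lambda\le N$, it is enough to prove the lower bound for $N$ larger than an absolute constant.

\emph{Lower bound for $k\le N$.} Put
\[
\ell=\bigl\lceil\max\{\sqrt{N/k},\log N\}\bigr\rceil+2,\qquad X=\min\Bigl\{\frac N\ell,\ k,\ \frac{k\ell}{\log^2N}\Bigr\},
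\]
and let $P=2^p$ be the largest power of two not exceeding $\max\{1,X/24\}$. Then $P\ge X/48$ and $p+2\le\min\{\ell,2\log N\}$. The tree of Lemma \ref{lem:dyadic} has at most $6P\ell\le N/2$ followers. Its extension has no added edge if $P=1$, and otherwise at most $4P+8P\log^2N/\ell\le k/2$.

Apply Lemma \ref{lem:stars} with $b=\lceil k/2\rceil$. At most $k$ edges are added in total, and we get $\gamma\lesssim\ell$ and $(\gamma^+)^2\gtrsim NX\ell$. Hence
\[
\cA(N,k)^2\gtrsim\frac{NX}{\ell}=\min\Bigl\{\frac{N^2}{\ell^2},\ \frac{Nk}{\ell},\ \frac{Nk}{\log^2N}\Bigr\}.
\]
In this range $\log N\lesssim\Lambda$ and $\ell\lesssim\Lambda^2$. Also $N^2/\ell^2\gtrsim\min\{Nk,N^2/\log^2N\}\ge Nk/\log^2N$. So each of the three terms is $\gtrsim Nk/\Lambda^2$.

\emph{Lower bound for $k>N$.} Let $d=\lfloor k/N\rfloor$ and define
\[
z_1=1,\qquad d_i=\min\{d,\lfloor\sqrt{z_i}\rfloor\},\qquad z_{i+1}=(1+d_i)z_i .
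\]
Let $r$ be the least index with $z_{r+1}\ge N$. Each step at least doubles $z_i$, so $r\le\lceil\log N\rceil$. Moreover, each step either multiplies $z_i$ by $1+d$ or satisfies $z_{i+1}\ge z_i^{3/2}$. Since $z_2=2$ and $(1+d)^2\ge2+k/N$, it follows that
\[
r\lesssim\frac{\log N}{\log(1+d)}+\log\log N\lesssim\Lambda .
\]

Apply Lemma \ref{lem:spider} with these $d_i$, and with $q=1$, $\ell=r$ and $P=\lfloor N/(8r)\rfloor$. This is allowed because $d_i\le\sqrt N\le P$ for $i\le r$. The tree has $4Pr\le N/2$ followers and norm $\gamma_{2r}\le2r$, and at most $Prd\le k/8$ edges are added. We have
\[
\mu\le\sum_{i\ge1}2^{-(i-1)/2}+1<5,
\]
so some row has squared norm at least $rP/100\gtrsim N$. Now apply Lemma \ref{lem:stars} with $b=\lceil N/2\rceil\le k/2$. At most $k$ edges are added in total, and we get $\gamma\lesssim r\lesssim\Lambda$ and $\gamma^+\gtrsim N$.
\end{proof}

\section{Application: Vehicle Platooning}\label{sec:platoon}

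In the velocity tracking problem of \cite[Section 6]{PSJ}, each vehicle accelerates according to the sum of its velocity differences with the vehicles to which it listens. The velocity errors then obey \eqref{eq:dyn}. By a \emph{look-ahead platoon} we mean a network whose nodes form a line headed by the leader, in which each follower listens to its predecessor and possibly to other followers ahead of it. In particular, only the first follower listens to the leader.

By the remark after Lemma \ref{lem:walk}, a look-ahead platoon is never worse than the bare path. The example in \cite[Fig.~6(b)]{PSJ} shows that it can nevertheless become worse when one more link is installed. The next theorem gives the order of this effect.

\begin{theorem}\label{thm:platoon}
Let $\cG$ be an acyclic network with $N$ followers, exactly one of which listens to the leader. Every extension with at most $k\ge1$ added edges satisfies
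\[
\gamma^+/\gamma\le\min\bigl\{2\sqrt{k+1}\,N^{1/4},\ N^{1/2}\bigr\}.
\]
For all $N$ and $k$ this bound is attained up to an absolute constant factor, both by an example in which $\cG$ is a directed tree, and by one in which $\cG$ and $\cG^+$ are look-ahead platoons.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Every walk in $\cG$ visits the follower that listens to the leader, and by acyclicity this follower has in-degree $1$. Its column of $M$ is $\one$, so $\gamma\ge\sqrt N$. Lemma \ref{lem:walk} gives $\gamma^+\le N$, which proves the second bound.

Let $y^T$ be row $s$ of $M^+$. Let $\Lg$ be the grounded Laplacian of $\cG$, and write that of $\cG^+$ as $\Lg+D'-A'$, where $D',A'\ge0$ come from the added edges. Then $\Lg^Ty\le f:=\e_s+A'^Ty$, and $\one^Tf\le k+1$ because $0\le y\le\one$.

For $\eta>0$ put $Q=(\eta I+\Lg^T)^{-1}$, which is nonnegative by its Neumann series. We have $Q\le M^T$ because $M^T-Q=\eta M^TQ$, and $\one^TQ\le\one^T/\eta$ because $\Lg\one\ge0$. Thus $y=Q(\eta y+\Lg^Ty)\le\eta M^Ty+Qf$, and multiplying by $y^T$ gives
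\[
\|y\|^2\le\eta\gamma\|y\|^2+(k+1)/\eta .
\]
With $\eta=1/(2\gamma)$ we get $\|y\|^2\le4(k+1)\gamma$. Summing over the rows yields
\[
(\gamma^+/\gamma)^2\le4(k+1)N/\gamma\le4(k+1)\sqrt N .
\]

\emph{The tree example.} We may assume that $N$ is large and, by using fewer edges, that $k\le\sqrt N$. Take the tree and the extension of Lemma \ref{lem:dyadic}, with $\ell=\lceil\sqrt N\rceil$ and with $P$ the largest power of two not exceeding $\max\{1,k/48\}$. There are at most $N/4$ followers and at most $k-1$ added edges. Insert a follower $v_1$ as the only child of the leader, and let the stems of height $t$ lead to $v_1$. Put all remaining followers in one star, whose center $v_c$ is a child of $v_1$. As the last added edge, let $v_c$ listen to the tip of tail $1$.

Lemma \ref{lem:tree} gives $\gamma^2\lesssim N$. By \eqref{eq:miss}, each entry of $M^+$ in a star row and a tail column is at least $\frac14$. Hence $(\gamma^+)^2\gtrsim NP\ell\gtrsim kN^{3/2}$, as required.

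\emph{The platoon example.} We place this tree on a line. From the rear to the front, write the leaves of the star, then $v_c$, then the list from Lemma \ref{lem:dyadic}, then $v_1$ and the leader. Apart from the leaves, the only followers whose parent is not the next node are $v_c$ and the last stem nodes of the active blocks. There are $P$ such nodes, one immediately before each tail.

After each such node $u$, insert a \emph{buffer} of $m=\lceil2\log N\rceil\le\ell$ followers. Let $u$ and each node of its buffer listen to the next node of the line and to the parent of $u$. The buffer nodes are taken from the leaves of the star, and since $Pm\le N/8$, at least $N/2$ leaves remain. Let each remaining leaf listen to $v_c$ and to the next node. This defines a look-ahead platoon $\cP$. The added edges of the tree example are absent from $\cP$, and adding them gives a look-ahead platoon $\cP^+$.

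Say that a walk \emph{crosses} a buffer if it visits all $m$ nodes of it. In either platoon and from any start, the probability of crossing some buffer is at most $P2^{1-m}\le1/N$. A walk that crosses no buffer can step from a buffer to a tip only if it started in that buffer.

We first bound $\gamma(\cP^+)$ from below. The last stem node of an active block now has in-degree $3$. The probability of declining all added edges along an active stem of height $i$ is therefore $\frac43\,2^{-\lambda_i}$. As in \eqref{eq:miss}, the walk from the tip of tail $1$ misses a given tail with probability at most $\frac23+\frac1N\le\frac34$. A walk from a leaf reaches $v_c$, and then steps to that tip with probability $\frac13$. Tail nodes still have in-degree $1$, so each entry of $M^+$ in a leaf row and a tail column is at least $\frac1{12}$. Hence $\gamma(\cP^+)^2\gtrsim NP\ell\gtrsim kN^{3/2}$.

It remains to show that $\gamma(\cP)^2\lesssim N$. Let $H_{sj}$ be the probability that the walk from $s$ in $\cP$ visits $j$ and crosses no buffer. Then $M\le H+\frac1N\one\one^T$, so $\gamma(\cP)\le\|H\|+1$. The column sum $c_j$ of $H$ is at most the number of nodes from which $j$ can be reached without a crossing. This gives three bounds.
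\begin{itemize}
\item For every $j$, we have $c_j\le N$.
\item If $j$ is a tail node, then $c_j\le\ell+m\le2\ell$.
\item If $j$ lies in the stem of a block of height $i$, or in the buffer after that stem, then $c_j\le6\cdot2^i\ell+(2^i+1)m\le8\cdot2^i\ell$. Indeed, the start must be a descendant of the last node of the stem, or lie in a buffer just before a tail of the block, or lie in the buffer after the stem.
\end{itemize}

Now fix $s$. On average the walk from $s$ visits at most two leaves and at most two nodes of any given buffer. Hence the leaves, and the buffer containing $s$ if there is one, contribute at most $4N$ to $\sum_jH_{sj}c_j$. All other nodes with $H_{sj}>0$ lie on at most two paths of the tree that end at the leader, or in the buffers after nodes of these paths. (Two paths are needed only when $s$ is in a buffer, which has two exits.) A path through $v_c$ contributes at most $4N$. By \eqref{eq:stems} and $\lambda_i\geq2$, any other path contributes at most
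\[
2\ell^2+\sum_{i\le t}(\lambda_i+2)\,8\cdot2^i\ell+N\le34\ell^2+N .
\]
The Schur test \eqref{eq:schur} gives $\|H\|^2\lesssim N$, which completes the proof.
\end{proof}

Every look-ahead platoon has norm between $\sqrt N$ and $N$. The platoon $\cP$ has the best possible order. Theorem \ref{thm:platoon} and its proof show that about $\sqrt N$ further links can bring such a platoon to the worst possible order, and that $o(\sqrt N)$ links cannot.

\section{Summary}\label{sec:summary}

We measured how far the edge-addition theorem of \cite{PSJ} is from holding for all cycle-free additions, for first-order dynamics with one leader and unit weights. The worst factor of increase was found up to absolute constants for every number of added edges, both for directed trees and for look-ahead platoons. In both classes it is already of order $N^{1/4}$ for one edge. For acyclic networks whose followers are within a fixed distance $h$ of the leader, the largest norm has order $N^{1-2^{-h}}$. The asymptotic constant was determined only for one edge added to a tree. The remaining constants, and the corresponding questions for weighted edges and second-order vehicle models, are left open.

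\end{document}
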